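# Optimal estimation of the raw covariance matrix of a sparse semiparametric Gaussian copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent correlation matrix of a semiparametric Gaussian copula can be estimated optimally without learning the marginal transformations. The covariance matrix of the observed variables, however, depends on their tails. We find its minimax rate under the matrix $\ell_1$ and $\ell_2$ norms when the latent matrix lies in a weak $\ell_q$ ball and the margins have $r$ moments. The Gaussian rate is attainable if and only if $r\ge4/(1+q)$, whereas four moments are necessary without the copula assumption. When the latent correlations are bounded by $\rho<1$, the covariances remain estimable for all $r>1+\rho$, even with infinite variances. The $\ell_1$ rate then involves the hypercontractive exponent $1-1/r-\rho^2/(r-1+\rho^2)$, and we determine its logarithmic factor. One explicit estimator attains all these rates adaptively.

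**Keywords and phrases:** Covariance matrix, Gaussian copula, Heavy tails, Hypercontractivity, Minimax optimality, Weak $\ell_q$ ball.

## 1. INTRODUCTION

Transforming variables simplifies their dependence, but many decisions must be made in the original units. The variance of a portfolio or of a total insurance loss, for instance, is determined by the covariances of the untransformed variables. We study these covariances under the following model.

> *The semiparametric Gaussian copula model:* for unknown continuous, strictly increasing functions $g_1,\dots,g_p$ and a possibly singular correlation matrix $\mathbf\Sigma=(\sigma_{ij})$,
> $$X_j=g_j(Z_j),\qquad (Z_1,\dots,Z_p)'\sim N_p(\mathbf 0,\mathbf\Sigma).\tag{1}$$

We observe $n$ independent copies of $(X_1,\dots,X_p)$ and write $\varepsilon=(\log p)/n$. Xue and Zou [16] showed that the minimax squared error for $\mathbf\Sigma$ over a weak $\ell_q$ ball of radius $c_{n,p}$ has order $c_{n,p}^2\varepsilon^{1-q}$. Their estimator uses only ranks, so the $g_j$ play no part. They compared this result with the theory for the covariance matrix of raw sub-Gaussian data [4], but did not consider the raw covariance matrix in their own model,
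$$\mathbf\Gamma=(\gamma_{ij}),\qquad\gamma_{ij}=\operatorname{Cov}(X_i,X_j).$$
This matrix inherits the sparsity of $\mathbf\Sigma$ [10, 13]. It also depends on tails of the $g_j$ that the sample never reaches. This raises two questions.

1. How many moments are needed for $\mathbf\Gamma$ to be as easy to estimate as $\mathbf\Sigma$, and what is the best rate with fewer?
2. Can one estimator attain that rate without knowing the sparsity or the tails?

Fix $0\le q<1$, $0<\rho\le1$ and $r>1+\rho$. Let $\mathcal G_q(r,\rho)$ consist of the laws (1) such that, for every $j$,
$$\#\{i\ne j:|\sigma_{ij}|\ge x\}\le c_{n,p}\,x^{-q}\quad\text{for all }x>0,\tag{2}$$
$$E|X_j-EX_j|^r\le1,\tag{3}$$
and $\max_{i\ne j}|\sigma_{ij}|\le\rho$. Condition (2) is the weak $\ell_q$ condition, so $\mathcal G_q(r,1)$ is the class of [16] with a moment bound added. Throughout,
$$p\ge n\ge2,\qquad \rho^q\le c_{n,p}\le M\varepsilon^{-(1-q)/2},$$
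and $\varepsilon$ is smaller than a constant. All constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $q,r,\rho,M$.

Let $\mathbf\Gamma^\circ$ be $\mathbf\Gamma$ with its diagonal set to zero. It is well defined even if $r<2$, as explained in Section 2. Put
$$b=\frac{\rho^2}{r-1+\rho^2},\qquad\kappa=1-\frac1r-b>0,\qquad
\psi_\rho(x)=\begin{cases}x^\kappa\{\log(1/x)\}^{-b/2},&\rho<1,\\ x^{1-2/r},&\rho=1,\end{cases}$$
and
$$\Lambda=c_{n,p}\big\{\varepsilon^{(1-q)/2}+\psi_\rho(\varepsilon)\big\}.$$

**Theorem 1.** *We have*
$$\inf_{\widehat{\mathbf\Gamma}}\sup_{\mathcal G_q(r,\rho)}E\|\widehat{\mathbf\Gamma}-\mathbf\Gamma^\circ\|_{\ell_1}^2\gtrsim\Lambda^2.$$
*The same bound holds under the $\ell_2$ norm if $\rho=1$ or $c_{n,p}\le M$. In all cases it holds under the $\ell_2$ norm with $\psi_\rho(1/n)$ in place of $\psi_\rho(\varepsilon)$. If $r>2$ and the target is $\mathbf\Gamma$, then $\varepsilon^{2-4/r}$ may be added to each of these bounds.*

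**Theorem 2.** *The estimator $\widehat{\mathbf\Gamma}_*$ of Section 2.2 does not depend on $q,r,\rho$ or $c_{n,p}$. For $\alpha=1,2$ it satisfies*
$$\sup_{\mathcal G_q(r,\rho)}E\|\widehat{\mathbf\Gamma}_*^\circ-\mathbf\Gamma^\circ\|_{\ell_\alpha}^2\lesssim\Lambda^2.$$
*If $r>2$, it also satisfies*
$$\sup_{\mathcal G_q(r,\rho)}E\|\widehat{\mathbf\Gamma}_*-\mathbf\Gamma\|_{\ell_\alpha}^2\lesssim\Lambda^2+\varepsilon^{2-4/r}.$$

For $\rho=1$ the two theorems give
$$\inf_{\widehat{\mathbf\Gamma}}\sup_{\mathcal G_q(r,1)}E\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_{\ell_\alpha}^2\asymp c_{n,p}^2\Big(\frac{\log p}n\Big)^{\min\{1-q,\ 2-4/r\}},\qquad\alpha=1,2.\tag{4}$$
Thus $\mathbf\Gamma$ is as easy to estimate as $\mathbf\Sigma$ exactly when $r\ge4/(1+q)$. For general $\rho$, the corresponding condition for $\mathbf\Gamma^\circ$ is
$$\frac1r+\frac{\rho^2}{r-1+\rho^2}\le\frac{1+q}2.$$
When $q=0$, this reads $\rho^2\le(r-1)(r-2)/(r+2)$.

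The case $\rho<1$ already occurs within the classes of [16]. If $q>0$ and $c_{n,p}$ is a fixed number $c<1$, then (2) forces $|\sigma_{ij}|\le c^{1/q}$. The radius of the ball therefore enters the *exponent* of the minimax rate for $\mathbf\Gamma^\circ$.

The closest earlier result is due to Avella-Medina, Battey, Fan and Li [2], who threshold robust estimates of the entries. They obtain the Gaussian rate under four moments and slower rates under fewer. Four moments also underlie the Gaussian-type bounds of [1, 9]. Theorem 3 below shows that, for $q>0$ and $2<r<4$, the rate (4) is polynomially faster than any guarantee that can hold without the copula assumption.

For $\rho<1$, our rate also improves on what follows from the integrability of the products $X_iX_j$. After centering, these have uniformly bounded moments of order $r/(1+\rho)$ by [14], and lognormal margins show that no higher order is possible. The optimal theory for heavy-tailed means [7] then gives the entrywise exponent $\min\{1/2,\,1-(1+\rho)/r\}$. Ours is $\min\{1/2,\kappa\}$, and
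$$\kappa-\Big(1-\frac{1+\rho}r\Big)=\frac{\rho(1-\rho)(r-1-\rho)}{r(r-1+\rho^2)}>0.$$

The map from $\mathbf\Sigma$ to $\mathbf\Gamma$ is studied at the population level in [5, 13]. Plug-in estimation of smooth functionals of fixed-dimensional copula models is treated in [6]. We know of no earlier minimax result for $\mathbf\Gamma$ in model (1).

Section 2 proves the lower bound and constructs the estimator. Section 3 makes the comparison with model-free estimation, and Section 4 discusses the scope of the results. The remaining proofs are in the Appendix.

## 2. MAIN RESULTS

Let $Z$ be standard normal with distribution function $\Phi$, and write $\|g\|_s=(E|g(Z)|^s)^{1/s}$. Define
$$T_\sigma h(z)=Eh\big(\sigma z+\sqrt{1-\sigma^2}\,Z\big),\qquad B_\sigma(g,h)=E\big[g(Z)\{T_\sigma h(Z)-Eh(Z)\}\big].$$
The form $B_\sigma$ is symmetric and bilinear, and $\gamma_{ij}=B_{\sigma_{ij}}(g_i,g_j)$.

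Nelson's hypercontractive inequality [14] states that $\|T_\sigma h\|_s\le\|h\|_r$ whenever $1<r\le s$ and $\sigma^2(s-1)\le r-1$. In particular,
$$\|T_\sigma h\|_{1/b}\le\|h\|_r\qquad(|\sigma|\le\rho).\tag{5}$$
Since $1/r+b<1$, the entries of $\mathbf\Gamma^\circ$ exist and are bounded by 1.

### 2.1 Proof of the lower bound

Replacing an estimate by a nearest symmetric matrix at most doubles its error, and $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_1}$ on symmetric matrices. Hence lower bounds pass from $\ell_2$ to $\ell_1$. Deleting the diagonal at most doubles either norm, so they also pass from $\mathbf\Gamma^\circ$ to $\mathbf\Gamma$.

Below, $a\le1/2$ is a small positive constant depending only on $r$. Coordinates that a construction does not use are independent $N(0,a^2)$.

We use Fano's inequality in the following form. Suppose that $N\ge16$, that the targets under $P_1,\dots,P_N$ are at mutual distance at least $D$, and that $n\,\mathrm{KL}(P_l\|P_0)\le(\log N)/4$ for all $l$. Then every estimator has maximal squared risk at least $D^2/8$.

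**Step 1: the cost of the transformations.** Let $\eta=\delta\varepsilon$ for a small constant $\delta$. Put $t=\Phi^{-1}(1-\eta)$, $K=t\eta^{-1/r}$ and
$$G_K(z)=a\{z+(K-1)(z-t)_+\}.$$
Standard normal tail estimates give, for fixed $s>0$,
$$E(Z-t)_+^s\asymp\eta t^{-s},\qquad e^{t^2/2}\asymp\eta^{-1}\{\log(1/\eta)\}^{-1/2}.\tag{6}$$
Thus $\|G_K\|_r$ and $\|G_{2K}\|_r$ are at most $1/2$, which ensures (3). Also $G_{2K}=G_K\circ R$, where $R(z)=z+(z-t)_+$.

Suppose that, given the other latent variables, $Z_1$ is $N(\mu,v)$ with $v\gtrsim1$. Changing its transformation from $G_K$ to $G_{2K}$ amounts to replacing $Z_1$ by $R(Z_1)$. The divergence of the new law from the old is therefore
$$E\Big[\frac{(R(Z_1)-\mu)^2-(Z_1-\mu)^2}{2v}-\log R'(Z_1)\Big]=\frac{E(Z-t)_+^2}{2v}+(1-\log2)\eta\lesssim\eta.\tag{7}$$
Here we used Stein's identity $E(Z_1-\mu)(Z_1-t)_+=v\eta$.

Let $d=\max(1,\lfloor c_{n,p}\rfloor)$. Form $N=\lfloor p/(d+1)\rfloor\ge p^{1/3}$ independent blocks of size $d+1$, with latent correlation $\rho$ inside each block. Condition (2) holds because $d\rho^q\le c_{n,p}$.

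*The case $\rho=1$.* Each block has a single latent variable. Under $P_0$ every transformation is $G_K$, and under $P_l$ those in block $l$ become $G_{2K}$. Since increasing functions of $Z$ are nonnegatively correlated, every covariance in that block increases by
$$\operatorname{Var}G_{2K}(Z)-\operatorname{Var}G_K(Z)\ge a^2K^2\operatorname{Var}(Z-t)_+\gtrsim\eta^{1-2/r}.$$
The targets are thus separated by $D\gtrsim d\eta^{1-2/r}$ in both norms. By (7) with $\mu=0$ and $v=1$, Fano's inequality applies for small $\delta$. It gives the bound $c_{n,p}^2\psi_1(\varepsilon)^2$.

With blocks of size one we have $\mathbf\Sigma=\mathbf I$, which is admissible for every $\rho$. The same argument then gives the bound $\varepsilon^{2-4/r}$ for $\mathbf\Gamma$.

*The case $\rho<1$.* Under $P_0$, the first coordinate of each block has transformation $G_K$. The other $d$ coordinates are lognormal, with transformation
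$$h(z)=\tfrac12\exp(\beta z-r\beta^2/2),\qquad\beta=\frac{\rho t}{r-1+\rho^2}.$$
Direct calculation gives $\|h\|_r=1/2$ and $T_\rho h(t)=e^{bt^2/2}/2$. Under $P_l$, replace $G_K$ by $G_{2K}$ in block $l$. Since $T_\rho h$ is increasing, (6) shows that each of the $d$ affected covariances increases by
$$\Delta=aK\,E\big[(Z-t)_+\{T_\rho h(Z)-Eh(Z)\}\big]\gtrsim\eta^{1-1/r}(e^{bt^2/2}-1)\gtrsim\psi_\rho(\eta).$$
The targets are separated by $d\Delta$ in the $\ell_1$ norm and by $\sqrt d\,\Delta$ in the $\ell_2$ norm. Equation (7) applies with $v\ge1-\rho$. Fano's inequality gives $c_{n,p}^2\psi_\rho(\varepsilon)^2$ under the $\ell_1$ norm, and also under the $\ell_2$ norm when $c_{n,p}\le M$.

For the $\ell_2$ norm and arbitrary $c_{n,p}$, take $\eta=\delta/n$ and use one block. Give each coordinate in a set $I$ of size $\lceil d/2\rceil$ the transformation $G_K$ or $G_{2K}$, according to independent fair bits. Give the remaining coordinates $J$ the transformation $h$.

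By (7), changing one bit moves the law of the sample by at most $1/2$ in total variation. It moves the corresponding row sum $\sum_{j\in J}\gamma_{ij}$ by $|J|\Delta$. Each such row sum therefore has Bayes squared risk $\gtrsim|J|^2\Delta^2$. For any matrix $\mathbf A=(a_{ij})$,
$$\|\mathbf A\|_{\ell_2}^2\ge\frac1{|J|}\sum_{i\in I}\Big(\sum_{j\in J}a_{ij}\Big)^2.\tag{8}$$
So the risk is $\gtrsim|I||J|\Delta^2\gtrsim c_{n,p}^2\psi_\rho(1/n)^2$.

**Step 2: the cost of the correlations.** Cai and Zhou [4] proved the bound $c_{n,p}^2\varepsilon^{1-q}$ for a smaller range of $(p,c_{n,p})$. We adapt their row-by-row mixture argument to our range.

Let $\lambda^2=(1-q)\varepsilon/8$, $c_1=\min(c_{n,p},1)$, $d=\max(1,\lfloor c_{n,p}/2\rfloor)$ and $N=\lfloor p/(3d)\rfloor$. Take $k=\lfloor c_1\lambda^{-q}/2\rfloor$ if $q>0$, and $k=1$ if $q=0$.

Draw $(A_1,\dots,A_N)$ uniformly from the tuples of $k$-subsets of $\{1,\dots,2N\}$ that use each index at most $k$ times. Draw independent fair bits $\omega_i\in\{0,1\}$. With independent standard normal variables $\xi_j$ and $e_i$, set
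$$Y_i=\omega_i\lambda\sum_{j\in A_i}\xi_j+(1-\omega_ik\lambda^2)^{1/2}e_i.$$
We have $\sum_{i'\ne i}|A_i\cap A_{i'}|\le k(k-1)$. So in each row of the correlation matrix of $(Y,\xi)$, the $q$-th powers of the nonzero off-diagonal entries sum to at most $k\lambda^q+k(k-1)\lambda^{2q}\le c_1$.

Make $d$ copies of each coordinate of $(Y,\xi)$. Multiply each copy by $\sqrt\rho$, add independent $N(0,1-\rho)$ noise, and take $g_j(z)=az$. The row sums above are now at most $d-1+dc_1\le c_{n,p}$, so the resulting law lies in $\mathcal G_q(r,\rho)$.

Fix $i$, and reveal the sample of $(Y,\xi)$ together with all parameters except $(\omega_i,A_i)$. Then $A_i$ is uniform among the $k$-subsets of a set of at least $N$ indices, and the sample of $(Y_i,\xi)$ is sufficient. Let $A,A'$ be independent copies of $A_i$. A Gaussian integral gives the chi-square divergence of the case $\omega_i=1$ from the case $\omega_i=0$:
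$$1+\chi^2=E(1-\lambda^2|A\cap A'|)^{-n}\le Ee^{2n\lambda^2|A\cap A'|}\le\exp\{k^2p^{(1-q)/4}/N\}.$$
The last step bounds the hypergeometric moment generating function by the binomial one [8].

Since $k^2/N\lesssim n^{q+(1-q)/2}/p\le p^{-(1-q)/2}$, we have $\chi^2\le1$ for small $\varepsilon$. Hence every test of $\omega_i$ has error probability at least $1/4$.

Let $I$ index the copies of $Y$, and let $J$ index the copies of $\xi$. For a copy of $Y_i$, the row sum of $\mathbf\Gamma$ over $J$ is $a^2\rho\,dk\lambda\,\omega_i$. By (8), the Bayes risk under the $\ell_2$ norm is $\gtrsim(dk\lambda)^2\asymp c_{n,p}^2\varepsilon^{1-q}$. Together with Step 1, this proves Theorem 1. ∎

### 2.2 The adaptive estimator and the upper bound

We estimate the copula and the margins separately, and then compute the covariance of each fitted pair.

For the copula we threshold Kendall's tau $\hat\tau_{ij}$, following [16]; see also [11]. Put $\hat\sigma_{jj}=1$ and, for $i\ne j$,
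$$\tilde\tau_{ij}=\hat\tau_{ij}\,I(|\hat\tau_{ij}|>20\sqrt\varepsilon),\qquad\hat\sigma_{ij}=\sin(\pi\tilde\tau_{ij}/2).$$

For the margins we winsorize at the $m$-th order statistic from each end, where $m=\lceil\log p\rceil$. This amount of trimming is familiar from robust mean estimation [12]. Let $k(u)$ be the point of $[m,n+1-m]$ nearest to $\lceil nu\rceil$. Let $X_{(1)j}\le\dots\le X_{(n)j}$ be the ordered observations of $X_j$. Define
$$\hat g_j(z)=X_{(k(\Phi(z)))j},\qquad\hat\gamma_{ij}=B_{\hat\sigma_{ij}}(\hat g_i,\hat g_j),\qquad\widehat{\mathbf\Gamma}_*=(\hat\gamma_{ij}).$$
If $C_\sigma$ denotes the bivariate Gaussian copula, then explicitly
$$\hat\gamma_{ij}=\sum_{k,l=m}^{n-m}(X_{(k+1)i}-X_{(k)i})(X_{(l+1)j}-X_{(l)j})\Big\{C_{\hat\sigma_{ij}}\Big(\frac kn,\frac ln\Big)-\frac{kl}{n^2}\Big\}.$$

The Appendix shows that, with probability at least $1-Cp^{-14}$,
$$|\hat\gamma_{ij}-\gamma_{ij}|\lesssim\min(|\sigma_{ij}|,\sqrt\varepsilon)+|\sigma_{ij}|\,\psi_\rho(\varepsilon)\qquad\text{for all }i\ne j.\tag{9}$$
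The error caused by the tails is proportional to $|\sigma_{ij}|$. Heavy tails therefore do not force a higher threshold, and $\psi_\rho(\varepsilon)$ is not raised to the power $1-q$.

Indeed, integrating (2) gives
$$\sum_{i\ne j}\min(|\sigma_{ij}|,x)\le\frac{c_{n,p}\,x^{1-q}}{1-q}.$$
Applying this to (9) with $x=\sqrt\varepsilon$ and $x=1$ yields
$$\|\widehat{\mathbf\Gamma}_*^\circ-\mathbf\Gamma^\circ\|_{\ell_2}\le\|\widehat{\mathbf\Gamma}_*^\circ-\mathbf\Gamma^\circ\|_{\ell_1}\lesssim\Lambda.\tag{10}$$
Section A.2 completes the proof of Theorem 2 by treating the diagonal and the exceptional event.

## 3. SPARSITY ON THE RAW SCALE

The robust covariance literature imposes sparsity on $\mathbf\Gamma$ itself. We now compare the two settings under that assumption.

Let $\mathcal P_q(r)$ contain all laws on $\mathbb R^p$ that satisfy (3), satisfy (2) with $\gamma_{ij}$ in place of $\sigma_{ij}$, and have $\min_j\gamma_{jj}\ge v_0$. Here $v_0\in(0,a^2]$ is fixed, and constants may depend on it. Let $\mathcal P_q^G(r)$ consist of the members that obey model (1).

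**Theorem 3.** *Let $2<r\le4$, $1\le c_{n,p}\le M\varepsilon^{-(1-q)/2}$ and $\alpha\in\{1,2\}$. Then*
$$\inf_{\widehat{\mathbf\Gamma}}\sup_{\mathcal P_q^G(r)}E\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_{\ell_\alpha}^2\asymp c_{n,p}^2\,\varepsilon^{\min\{1-q,\ 2-4/r\}},$$
*and $\widehat{\mathbf\Gamma}_*$ attains this rate. In contrast,*
$$\inf_{\widehat{\mathbf\Gamma}}\sup_{\mathcal P_q(r)}E\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_{\ell_\alpha}^2\gtrsim c_{n,p}^2\,\varepsilon^{(1-q)(2-4/r)}.$$

For example, take $q=1/2$ and $r=8/3$. The squared risk is of order $c_{n,p}^2\varepsilon^{1/2}$ in the copula model, as it is for Gaussian data. Without the model it is at least of order $c_{n,p}^2\varepsilon^{1/4}$.

The second lower bound uses a rare shock that hits many weakly correlated variables at once. Under a Gaussian copula, weakly correlated variables cannot share their extremes in this way.

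## 4. DISCUSSION

The two terms of $\Lambda$ have separate sources. Step 1 of the lower bound keeps $\mathbf\Sigma$ fixed, so knowing the copula does not remove $\psi_\rho$. Knowing the transformations does remove it, by Lemma 2 below.

The results also apply to a single covariance. Take $q=0$ and $c_{n,p}=1$, and append independent coordinates until $p=n$. Theorem 2 gives the rate $n^{-\min(1/2,\kappa)}$, up to a logarithmic factor. The last part of Step 1, with $d=1$, gives the lower bound $\psi_\rho(1/n)$ for $\rho<1$. So the covariance of a Gaussian copula pair is not uniformly root-$n$ estimable when $\rho^2>(r-1)(r-2)/(r+2)$, although its latent correlation is.

One case is not settled exactly. If $\rho<1$ and $c_{n,p}\to\infty$, our upper and lower bounds on the $\ell_2$ error can differ by a factor that is at most of order $\log p$. We have not optimized constants or studied finite-sample performance. The estimator also relies on the copula in the joint tails, and its sensitivity to misspecification there deserves study.

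## APPENDIX A. TECHNICAL PROOFS

Write $\bar u=\min(u,1-u)$. Any monotone function $F$ on $(0,1)$ satisfies
$$|F(u)|\le\bar u^{-1/s}\|F\|_{L^s(0,1)},\tag{11}$$
because $|F|\ge|F(u)|$ on $(0,u]$ or on $[u,1)$.

### A.1 Four lemmas

**Lemma 1.** *Let $h$ be nondecreasing with $\|h\|_r\le1$, and let $|\sigma|\le\rho$. Then $w=T_\sigma h-Eh(Z)$ is monotone, and*
$$\|w\|_{1/b}\lesssim|\sigma|,\qquad|w(\Phi^{-1}(u))|\lesssim|\sigma|\,\bar u^{1/r-1}\psi_\rho(\bar u)\quad(0<u<1).$$

*Proof.* Monotonicity follows from the definition of $T_\sigma$. For $|\sigma|<1$, let $\mathcal K_\sigma(z,\cdot)$ be the density of $N(\sigma z,1-\sigma^2)$ with respect to $N(0,1)$. Completing the square gives, for $s>1$,
$$\|\mathcal K_\sigma(z,\cdot)\|_s\le(1-\sigma^2)^{-1/2}\exp\Big\{\frac{(s-1)\sigma^2z^2}{2+2(s-1)\sigma^2}\Big\}.\tag{12}$$
Let $r'=r/(r-1)$. By Hölder's inequality, $|w(z)|\le\|\mathcal K_\sigma(z,\cdot)-1\|_{r'}$.

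Suppose first that $\sigma^2\le b/(8r')$. Then $|\partial_\sigma\log\mathcal K_\sigma(z,y)|\lesssim1+z^2+y^2$. The Cauchy–Schwarz inequality and (12) with $s=2r'$ give
$$\|\partial_\sigma\mathcal K_\sigma(z,\cdot)\|_{r'}\lesssim(1+z^2)e^{bz^2/8}.$$
Integrating from $0$ to $\sigma$, we obtain $|w(z)|\lesssim|\sigma|e^{bz^2/4}$, and hence $\|w\|_{1/b}\lesssim|\sigma|$. For all other $\sigma$ we have $|\sigma|\gtrsim1$, and the norm bound follows from (5).

If $\rho=1$, the pointwise bound follows from the norm bound and (11). If $\rho<1$, the estimate for small $\sigma$ and (12) with $s=r'$ give $|w(z)|\lesssim|\sigma|e^{bz^2/2}$ for all $|\sigma|\le\rho$. Finally, $e^{z^2/2}\asymp\bar u^{-1}\{\log(1/\bar u)\}^{-1/2}$ at $z=\Phi^{-1}(u)$. ∎

**Lemma 2.** *Fix $\rho'\in(0,1]$ with $1+\rho'<r$. Let $g,h$ be nondecreasing with $\|g\|_r,\|h\|_r\le1$. For $\sigma,\sigma'\in[-\rho',\rho']$,*
$$|B_\sigma(g,h)-B_{\sigma'}(g,h)|\le C(r,\rho')\,|\arcsin\sigma-\arcsin\sigma'|.$$

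*Proof.* Let $\Phi_s$ and $\phi_s$ be the standard bivariate normal distribution function and density with correlation $s$. Hoeffding's covariance identity and Plackett's identity $\partial_s\Phi_s=\phi_s$ [15] give
$$B_\sigma(g,h)=\iint(\Phi_\sigma-\Phi_0)(x,y)\,dg(x)\,dh(y)=\int_0^\sigma\!\!\iint\phi_s(x,y)\,dg(x)\,dh(y)\,ds.\tag{13}$$
For $|s|<\rho'$,
$$\phi_s(x,y)\le(1-s^2)^{-1/2}\exp\{-(x^2+y^2)/(2+2\rho')\}.$$
By (11), $|g(x)|\le\Phi(-|x|)^{-1/r}$. Since $r>1+\rho'$, summing over unit intervals gives $\int e^{-x^2/(2+2\rho')}dg(x)\le C(r,\rho')$. The same holds for $h$. Integration over $s$ finishes the proof. ∎

Next let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put $V(u)=U_{(k(u))}$. Let $x_l=2^lm/n$, and let $L$ be the first index with $x_L>1/2$. Then $\varepsilon\le x_0\le2\varepsilon$ and $x_L\le1$. Define
$$D_l=\sup\{|V(u)-u|:\bar u<x_l\},\qquad\theta=e^{-16}/2.$$
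The next lemma controls all scales jointly, which avoids a logarithmic loss at $\kappa=1/2$.

**Lemma 3.** *With probability at least $1-Cp^{-15}$,*
$$\overline{V(u)}\ge2\theta\bar u\quad\text{for all }u,\qquad\sum_{l=1}^LD_l^2/x_l\lesssim\varepsilon.\tag{14}$$

*Proof.* We have
$$\Pr(U_{(k)}<2\theta k/n)\le\binom nk(2\theta k/n)^k\le e^{-15k}.$$
Sum over $k\ge m$, and do the same for the variables $1-U_i$. Both $k(u)$ and $n+1-k(u)$ are at least $\max(m,n\bar u)$, so the first assertion follows.

For the second, write $U_{(k)}=S_k/S_{n+1}$, where the $S_k$ are partial sums of independent standard exponential variables. Split $\{1,\dots,2^Lm\}$ into consecutive blocks of lengths $N_0=m$ and $N_l=2^{l-1}m$ for $1\le l\le L$. Let $H_l$ be the largest absolute centered partial sum within block $l$. The $H_l$ are independent, and the exponential maximal inequality gives
$$\Pr(H_l>x)\le2\exp\{-\min(x^2/N_l,x)/4\}.$$

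Hence $\zeta_l=\min(H_l^2/N_l,H_l)$ satisfies $Ee^{\zeta_l/8}\le3$. Since $L\lesssim\log n\le\log p$, Markov's inequality gives $\sum_l\zeta_l\lesssim\log p$ with probability at least $1-p^{-15}$. On that event $\zeta_l\lesssim N_l$, so $H_l^2/N_l\lesssim\zeta_l$.

Put $\Xi_l=\max_{k\le2^lm}|S_k-k|$. Then
$$\frac{\Xi_l}{\sqrt{2^lm}}\le\sum_{i\le l}2^{-(l-i)/2}\frac{H_i}{\sqrt{N_i}}.$$
Young's convolution inequality therefore gives $\sum_l\Xi_l^2/(2^lm)\lesssim\log p$.

With probability at least $1-2p^{-15}$ we also have $|S_{n+1}-n|\le Cn\sqrt\varepsilon\le n/2$. If $u\le1/2$ and $u<x_l$, then $k(u)\le2^lm$ and $|k(u)/n-u|\le x_0$. Consequently,
$$|V(u)-u|\lesssim\Xi_l/n+x_l\sqrt\varepsilon+x_0.$$
Squaring, dividing by $x_l$ and summing over $l$ gives a bound of order $\varepsilon$. The range $u>1/2$ is handled by reflection. ∎

**Lemma 4.** *Suppose that (14) holds. Let $g$ be continuous and increasing with $\|g\|_r\le1$, and put $\hat g=g\circ\Phi^{-1}\circ V\circ\Phi$. Then $\|\hat g\|_r\lesssim1$. Moreover, for every nondecreasing $h$ with $\|h\|_r\le1$ and every $|\sigma|\le\rho$,*
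$$|B_\sigma(\hat g-g,h)|\lesssim|\sigma|\{\sqrt\varepsilon+\psi_\rho(\varepsilon)\}.$$

*Proof.* Let $Q=g\circ\Phi^{-1}$ and $W=w\circ\Phi^{-1}$, with $w$ as in Lemma 1. For monotone $F$ and $0<x\le1/2$, define
$$F^*(x)=\sup_{\bar u\ge x}|F(u)|=\max\{|F(x)|,|F(1-x)|\}.$$
This function is nonincreasing, so
$$\frac\theta2\sum_{l=1}^LF^*(\theta x_l)^sx_l\le\int_0^{1/2}F^*(x)^s\,dx\le\int_0^1|F(u)|^s\,du.\tag{15}$$
Since $|Q(V(u))|\le Q^*(2\theta\bar u)$, the second inequality gives $\|\hat g\|_r\lesssim1$.

It remains to bound
$$\int_0^1|Q(V(u))-Q(u)|\,|W(u)|\,du.$$
By (11), (14) and Lemma 1, the region $\bar u<x_0$ contributes at most
$$C|\sigma|\int_0^{x_0}\psi_\rho(x)\,\frac{dx}x\lesssim|\sigma|\,\psi_\rho(\varepsilon).$$

Now consider $J_l=\{u:x_{l-1}\le\bar u<x_l\}$ for $1\le l\le L$. On $J_l$, both $u$ and $V(u)$ lie in $[\theta x_l,1-\theta x_l]$. A point $y$ can lie between them only if $|u-y|\le D_l$. Fubini's theorem gives
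$$\int_{J_l}|Q(V(u))-Q(u)|\,du\le2D_l\int_{\theta x_l}^{1-\theta x_l}dQ(y)\le4D_l\,Q^*(\theta x_l).$$
Put $\Pi_l=Q^*(\theta x_l)W^*(\theta x_l)$. By the Cauchy–Schwarz inequality and (14), the regions $J_l$ together contribute at most
$$4\sum_{l=1}^L\Pi_lD_l\lesssim\sqrt\varepsilon\,\Big(\sum_{l=1}^L\Pi_l^2x_l\Big)^{1/2}.\tag{16}$$

If $\kappa\ge1/2$, then $1/r+b\le1/2$. Since $\sum_lx_l\le2$, Hölder's inequality, (15) and Lemma 1 give
$$\Big(\sum_l\Pi_l^2x_l\Big)^{1/2}\lesssim\|g\|_r\|w\|_{1/b}\lesssim|\sigma|.$$

If $\kappa<1/2$, we use the pointwise bound $\Pi_l\lesssim|\sigma|\psi_\rho(\theta x_l)/x_l$. Since $\log\{1/(\theta x_0)\}\le(1+l)\log\{1/(\theta x_l)\}$,
$$\sum_l\Pi_l^2x_l\lesssim\frac{\sigma^2\psi_\rho(\varepsilon)^2}{\varepsilon}\sum_{l\ge1}2^{-(1-2\kappa)l}(1+l)^b\lesssim\frac{\sigma^2\psi_\rho(\varepsilon)^2}\varepsilon.$$
In either case, substitution into (16) proves the lemma. ∎

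### A.2 Proof of Equation (9) and Theorem 2

The estimator is invariant under shifts, so we may assume $EX_j=0$ and hence $\|g_j\|_r\le1$.

Let $\tau_{ij}=E\hat\tau_{ij}=(2/\pi)\arcsin\sigma_{ij}$, and note that $|\tau_{ij}|\le|\sigma_{ij}|$. Hoeffding's inequality for U-statistics [8] gives
$$\Pr(|\hat\tau_{ij}-\tau_{ij}|>x)\le2\exp(-\lfloor n/2\rfloor x^2/2).$$
Let $\mathcal E$ be the event that $|\hat\tau_{ij}-\tau_{ij}|\le10\sqrt\varepsilon$ for all $i\neq j$, and that (14) holds for the sample of $\Phi(Z_j)$ for every $j$. Then $\Pr(\mathcal E^c)\lesssim p^{-14}$.

On $\mathcal E$, a retained entry has $|\tau_{ij}|>10\sqrt\varepsilon$ and a discarded entry has $|\tau_{ij}|\le30\sqrt\varepsilon$. Therefore
$$|\tilde\tau_{ij}-\tau_{ij}|\le\min(|\sigma_{ij}|,30\sqrt\varepsilon).$$
Take $\rho'=1$ if $\rho=1$, and otherwise fix $\rho'\in(\rho,\min(1,r-1))$. For small $\varepsilon$ we have $|\hat\sigma_{ij}|\le\rho'$ for all $i\ne j$.

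Writing $\sigma=\sigma_{ij}$ and $\hat\sigma=\hat\sigma_{ij}$, decompose
$$\hat\gamma_{ij}-\gamma_{ij}=(B_{\hat\sigma}-B_\sigma)(\hat g_i,\hat g_j)+B_\sigma(\hat g_i-g_i,\hat g_j)+B_\sigma(\hat g_j-g_j,g_i).$$
The functions $\hat g_j$ are nondecreasing, and $\|\hat g_j\|_r\lesssim1$ by Lemma 4. Lemma 2 bounds the first term by $C\min(|\sigma|,\sqrt\varepsilon)$. Lemma 4 bounds the other two by $C|\sigma|\{\sqrt\varepsilon+\psi_\rho(\varepsilon)\}$; it applies to the random function $\hat g_j$ because it is uniform in $h$. This proves (9), and hence (10), on $\mathcal E$.

If $r>2$, apply the same decomposition with $i=j$, using Lemma 4 with $\sigma=\rho=1$. On $\mathcal E$ it gives
$$\max_j|\hat\gamma_{jj}-\gamma_{jj}|\lesssim\sqrt\varepsilon+\varepsilon^{1-2/r}\lesssim\Lambda+\varepsilon^{1-2/r}.$$

Finally, let $\Theta=\max_j\sup_z|\hat g_j(z)|$. If $\Theta>x\ge1$, some coordinate has at least $m$ observations exceeding $x$ in absolute value. Thus
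$$\Pr(\Theta>x)\le p(nx^{-r})^m\le(en/x)^m.$$
For small $\varepsilon$ we have $m\ge9$, so $E\Theta^8\lesssim n^8$. Since $|\hat\gamma_{ij}|\le\Theta^2$, each squared loss in Theorem 2 is at most $p^2(\Theta^2+1)^2$. By the Cauchy–Schwarz inequality, its expectation on $\mathcal E^c$ is at most
$$Cp^2n^4p^{-7}\le C/n\lesssim\Lambda^2.$$
This proves Theorem 2. ∎

### A.3 Proof of Theorem 3

Take a law in $\mathcal P_q^G(r)$ with centered margins. By (11), $\|g_j-g_j(0)\|_r\le3$. Hence, for every $z_0>0$,
$$v_0\le E\{g_j(Z)-g_j(0)\}^2\le\{g_j(z_0)-g_j(-z_0)\}^2+9\Pr(|Z|>z_0)^{1-2/r}.$$
Choose $z_0=z_0(r,v_0)$ so that the last term is at most $v_0/2$. Then $g_j(z_0)-g_j(-z_0)\ge\sqrt{v_0/2}$.

For $|s|\le1/2$, the density $\phi_s$ is bounded below on $[-z_0,z_0]^2$. Equation (13) therefore gives $|\gamma_{ij}|\gtrsim|\sigma_{ij}|$. So the law belongs to $\mathcal G_q(r,1)$ with radius $Cc_{n,p}$, and Theorem 2 supplies the upper bound.

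The laws constructed in Section 2.1 for $\rho=1$ have $\gamma_{jj}\ge a^2$ and $|\gamma_{ij}|\le|\sigma_{ij}|$. They belong to $\mathcal P_q^G(r)$ and give the matching lower bound.

For $\mathcal P_q(r)$, let $\eta=\delta\varepsilon$ and $d=\lfloor c_{n,p}\eta^{-q(1-2/r)}\rfloor$. Since $r\le4$, we have $1\le d\lesssim\sqrt n$. We can thus form at least $p^{1/3}$ independent blocks of size $d+1$. In block $l$, set
$$X_j=a(\xi_j+\eta^{-1/r}W_l).$$
Here the $\xi_j$ are independent standard normal variables, and the $W_l$ are independent symmetric variables on $\{-1,0,1\}$, independent of the $\xi_j$.

Under $P_0$, every $W_l$ is nonzero with probability $\eta$. Under $P_l$, that probability is doubled in block $l$. The covariances between distinct coordinates of a block are at most $2a^2\eta^{1-2/r}\le\eta^{1-2/r}$. The variances are at least $a^2$, and (3) holds because $a$ is small. So all these laws lie in $\mathcal P_q(r)$.

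We have $\mathrm{KL}(P_l\|P_0)\le2\eta$. In both norms, the targets are separated by at least
$$a^2d\,\eta^{1-2/r}\gtrsim c_{n,p}\,\varepsilon^{(1-q)(1-2/r)}.$$
Fano's inequality with small $\delta$ gives the stated bound. ∎
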